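# A HAHN–BANACH PROOF OF THE DUALITY FOR DEGENERATE HAMILTON–JACOBI EQUATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ennaji, Igbida and Nguyen showed that maximizing $\int u\,d\rho$ over the subsolutions of a degenerate Hamilton–Jacobi equation with compatible Dirichlet data is dual to a minimal flow problem over $L^p$ divergence-measure fields. We give a short proof, on a Lipschitz domain, by applying the Hahn–Banach theorem to the cost of a flux modulo divergence-free fields. For $1<p<N/(N-1)$ the identity holds for every finite measure $\rho$. For larger $p$ it holds if the Dirichlet boundary is the support of its surface measure and some admissible flux exists. Examples show that neither condition can be dropped.

## 1. INTRODUCTION

**1.1. Motivation and related works.** Consider the equation $H(x,\nabla u)=0$ in a bounded domain of $\mathbb R^N$, with $u=g$ on part of the boundary. Suppose that the sets $Z(x)=\{H(x,\cdot)\le0\}$ are compact, convex and contain the origin, and let $\sigma(x,\cdot)$ be their support functions. The augmented Lagrangian method of Ennaji, Igbida and Nguyen [6] for the maximal subsolution rests on the identity

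$$\max\Big\{\int u\,d\rho:\ \nabla u\in Z,\ u=g\Big\}=\inf\Big\{\int\sigma(x,\phi)\,dx-\langle\phi\cdot\nu,g\rangle:\ -\operatorname{div}\phi=\rho\Big\},\tag{1.1}$$

which is their Theorem 3.10. The difficulty is degeneracy. The sets $Z(x)$ may have empty interior, and then the usual qualification condition fails for the problem on the left.

The proof in [6] perturbs $\rho$ in the space of measures and shows that the value of the flow problem is convex and lower semicontinuous. Semicontinuity is obtained from a mixed $p$-Laplace problem and a compactness argument. The conjugate of the value is then computed by measurable selection and mollification, and biconjugation concludes. Versions with measure-valued fluxes appear in [7] and, for non-degenerate metrics, in [8].

The scheme used below is classical: it is the Hahn–Banach formula for the distance to a subspace [14, Chapter 5], which Federer [10] used to produce calibrations. The closest instance is the identification of $L^1$ modulo divergence-free fields as a predual of the Lipschitz functions, due to Cúth, Kalenda and Kaplický [5] and to Godefroy and Lerner [11]. It corresponds to the case where $\sigma$ is a fixed norm. Dualizing from the side of the flux is also the viewpoint of Arroyo-Rabasa [2], for coercive integrands and through Ekeland's principle, and of [1, 4], for gradient constraints with a quadratic objective.

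**1.2. Main contributions.** We show that this scheme proves (1.1) directly, with degenerate $\sigma$ and nonzero boundary data. Fix one subsolution $u_0$. Up to a constant, the cost of an admissible flux, boundary term included, equals

$$G(\phi)=\int\big(\sigma(x,\phi)-\phi\cdot\nabla u_0\big)\,dx .$$

This functional is nonnegative, sublinear and bounded by a multiple of the $L^1$ norm. The Hahn–Banach theorem asks for no positive lower bound, so degeneracy plays no role. The linear functional it provides is the gradient of the correction that turns $u_0$ into a maximizer.

Thus the equality and the existence of a maximizer come from one step. We need no perturbation, auxiliary equation, measurable selection or convex conjugate, and we use no result of [6].

One point in the statement needs care. In [6] the exponent $p$ is not restricted in the theorem, and the existence of an admissible flux is used tacitly, in the proof of Lemma 3.11. A flux always exists when $p<N/(N-1)$. For larger $p$ there may be none, and (1.1) is then false. Under the boundary regularity assumed in [6], we prove (1.1) in every other case.

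**1.3. Plan of the paper.** Section 2 fixes the setting and exhibits one subsolution. Section 3 proves the duality. Section 4 gives examples on the hypotheses and on attainment of the infimum.

## 2. SUBSOLUTIONS OF THE HAMILTON–JACOBI EQUATION

**2.1. Preliminaries.** Let $\Omega\subset\mathbb R^N$ be a bounded regular domain. Let $H:\overline\Omega\times\mathbb R^N\to\mathbb R$ be continuous, and assume that each $Z(x)=\{z:H(x,z)\le0\}$ is compact, convex and contains $0$. Set

$$\sigma(x,q)=\max_{z\in Z(x)}z\cdot q,\qquad \sigma^*(x,z)=\sup\{z\cdot q:\ \sigma(x,q)\le1\}.$$

The function $\sigma(x,\cdot)$ is nonnegative and sublinear, that is, subadditive and positively homogeneous. Moreover,

$$\sigma^*(x,z)\le1\iff z\cdot q\le\sigma(x,q)\ \text{ for all }q\in\mathbb R^N.\tag{2.2}$$

For the forward implication, test with $q/(\sigma(x,q)+\varepsilon)$ and let $\varepsilon\downarrow0$. The converse is immediate.

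Let $d_\sigma(x,y)$ be the infimum of $\int_0^1\sigma(\zeta,\dot\zeta)\,dt$ over Lipschitz curves in $\overline\Omega$ from $x$ to $y$. Fix a nonempty closed set $D\subset\overline\Omega$ such that $\Omega_D=\Omega\setminus D$ is a Lipschitz domain. Put $\Gamma_D=\partial\Omega_D\cap\partial D$, which is nonempty because $\Omega$ is connected. The datum $g:D\to\mathbb R$ is continuous and compatible:

$$g(x)-g(y)\le d_\sigma(y,x)\quad\text{for all }x,y\in D.$$

Finally, $\rho$ is a finite Radon measure on $\Omega$; its sign will not matter. Unless indicated otherwise, integrals and function spaces are over $\Omega_D$.

Besides the Hahn–Banach theorem and the duality $(L^s)^*=L^{s'}$ for $1\le s<\infty$ (see [3]), we use three textbook facts about bounded Lipschitz domains (see [12]). Here $\bar v$ is the mean of $v$.

- **(L1)** Any $x,y\in\overline\Omega_D$ are joined in $\overline\Omega_D$ by a curve of length at most $C|x-y|$. A Sobolev function with bounded gradient has a representative in $\operatorname{Lip}(\overline\Omega_D)$.
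- **(L2)** Poincaré's inequality: $\|v-\bar v\|_{W^{1,s}}\le C\|\nabla v\|_{L^s}$ for $1\le s<\infty$.
- **(L3)** The trace and Morrey inequalities: for Lipschitz $v$, one has $\|v\|_{L^1(\partial\Omega_D)}\le C\|v\|_{W^{1,1}}$, and $\sup|v|\le C\|v\|_{W^{1,s}}$ if $s>N$.

**2.2. The maximization problem.** The competitors on the left of (1.1) form the set

$$K=\{u\in\operatorname{Lip}(\overline\Omega_D):\ \sigma^*(x,\nabla u)\le1\text{ a.e.},\ u=g\text{ on }\Gamma_D\}.$$

The next proposition is standard (see [9, 13], and [6, Section 2]). We include the proof for completeness.

**Proposition 2.1.** *The function $\sigma$ is upper semicontinuous, $\sigma(x,q)\le M|q|$ for some constant $M$, and $K\neq\emptyset$.*

*Proof.* The graph of $Z$ is closed. If it were unbounded, there would be $z_n\in Z(x_n)$ with $|z_n|\to\infty$, $x_n\to x$ and $z_n/|z_n|\to e$. For each $t>0$, convexity gives $tz_n/|z_n|\in Z(x_n)$ for large $n$. Hence $te\in Z(x)$ for all $t>0$, contradicting the compactness of $Z(x)$. So the graph is compact, which gives the first two claims.

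Let $u_0(x)=\inf_{y\in D}\{g(y)+d_\sigma(y,x)\}$. Compatibility gives $u_0=g$ on $D$, and the triangle inequality gives $u_0(x')-u_0(x)\le d_\sigma(x,x')$. By (L1), $u_0$ is Lipschitz on $\overline\Omega_D$. At a point $x\in\Omega_D$ of differentiability, using segments as curves, we get

$$q\cdot\nabla u_0(x)\le\limsup_{h\downarrow0}\int_0^1\sigma(x+thq,q)\,dt\le\sigma(x,q).$$

Thus $u_0\in K$ by (2.2). $\square$

## 3. THE DUALITY THEOREM

**3.1. Fluxes and their cost.** Fix $1<p\le\infty$, with conjugate exponent $p'\in[1,\infty)$. Let $\mathcal{DM}^p$ be the space of fields in $(L^p)^N$ whose divergence is a finite measure. Their normal trace is defined by Green's formula,

$$\langle\phi\cdot\nu,\xi\rangle=\int\phi\cdot\nabla\xi\,dx+\int\xi\,d(\operatorname{div}\phi),$$

and $\phi\cdot\nu_D$ denotes its restriction to $\Gamma_D$, which acts on $\xi|_{\Gamma_D}$. In [6], the constraint "$-\operatorname{div}\phi=\rho$ in $\mathcal D'(\overline\Omega_D\setminus\Gamma_D)$" means that

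$$\int\phi\cdot\nabla\xi\,dx-\langle\phi\cdot\nu_D,\xi\rangle=\int\xi\,d\rho\quad\text{for all }\xi\in\operatorname{Lip}(\overline\Omega_D).\tag{3.3}$$

We call such a field $\phi\in\mathcal{DM}^p$ a *flux*. Its *cost* is

$$J(\phi)=\int\sigma(x,\phi)\,dx-\langle\phi\cdot\nu_D,g\rangle .$$

Let $V=\{\xi\in\operatorname{Lip}(\overline\Omega_D):\xi=0\text{ on }\Gamma_D\}$. A field $\phi\in(L^p)^N$ is a flux if and only if

$$\int\phi\cdot\nabla\xi\,dx=\int\xi\,d\rho\quad\text{for all }\xi\in V.\tag{3.4}$$

Indeed, (3.3) implies (3.4). Conversely, (3.4) gives $-\operatorname{div}\phi=\rho$ in $\Omega_D$ and shows that $\phi\cdot\nu$ vanishes on $V$. So $\phi\cdot\nu=\phi\cdot\nu_D$, and Green's formula becomes (3.3).

Consequently, if $\phi_0$ is one flux, the set of all fluxes is $\phi_0+S$, where

$$S=\Big\{\psi\in(L^p)^N:\ \int\psi\cdot\nabla\xi\,dx=0\ \text{ for all }\xi\in V\Big\}.$$

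**3.2. Statement and proof.** We work under either of two conditions:

- **(A)** $p<N/(N-1)$, that is, $p'>N$.
- **(B)** Every ball centred on $\Gamma_D$ meets $\Gamma_D$ in a set of positive $\mathcal H^{N-1}$ measure.

Condition (B) holds when $\Gamma_D$ is the closure of a relatively open part of $\partial\Omega_D$. It therefore covers the setting of [6], where $\Gamma_D$ is a deformable piece of Lipschitz boundary. The typical cases are $D=\partial\Omega$, and $D=\overline\omega$ for a regular domain $\omega\subset\subset\Omega$.

**Theorem 3.2.** *In the setting of Section 2, let $1<p\le\infty$. Assume either (A), or (B) together with the existence of a flux. Then*

$$\max_{u\in K}\int u\,d\rho=\inf_{\phi\in\mathcal{DM}^p}\Big\{\int\sigma(x,\phi)\,dx-\langle\phi\cdot\nu_D,g\rangle:\ -\operatorname{div}\phi=\rho\ \text{ in }\mathcal D'(\overline\Omega_D\setminus\Gamma_D)\Big\}.$$

*Under (B), a flux exists for every $p$ if $\rho$ has a bounded density.*

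*Proof.* The assertions on the existence of fluxes are Lemma 3.4 below. Fix a flux $\phi_0$ and any $u_0\in K$. For $\phi\in(L^1)^N$ define

$$G(\phi)=\int\big(\sigma(x,\phi)-\phi\cdot\nabla u_0\big)\,dx,\qquad m(\phi)=\inf_{\psi\in S}G(\phi+\psi).$$

By (2.2), $0\le m(\phi)\le G(\phi)\le2M\|\phi\|_{L^1}$. Since $G$ is sublinear and $S$ is a subspace, $m$ is sublinear and vanishes on $S$. Taking $\xi=u_0$ in (3.3) gives

$$J(\phi)=\int u_0\,d\rho+G(\phi)\quad\text{for every flux }\phi.\tag{3.5}$$

As $G\ge0$ and $u_0\in K$ is arbitrary, $\sup_K\int u\,d\rho\le\inf J$. It remains to find $u\in K$ with $\int u\,d\rho=\inf J$.

The linear functional $t\phi_0\mapsto t\,m(\phi_0)$ is dominated by $m$ on $\mathbb R\phi_0$, because $m\ge0$. By the Hahn–Banach theorem it extends to a linear functional on $(L^1)^N$ that is dominated by $m$, and hence bounded. So there is $w\in(L^\infty)^N$ such that

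$$\int w\cdot\phi\,dx\le m(\phi)\ \text{ for all }\phi\in(L^1)^N,\qquad\int w\cdot\phi_0\,dx=m(\phi_0).\tag{3.6}$$

Taking $\phi=\pm\psi$ with $\psi\in S$ shows that $w$ annihilates $S$. By Lemma 3.3 below, $w=\nabla v$ for some $v\in V$. Put $u=u_0+v$, so that $u=g$ on $\Gamma_D$.

Since $m\le G$, (3.6) gives $\int\phi\cdot\nabla u\,dx\le\int\sigma(x,\phi)\,dx$ for all $\phi\in(L^1)^N$. Take $\phi=q\mathbf 1_E$ with $q\in\mathbb Q^N$ and $E$ measurable. Then, for a.e. $x$, we have $q\cdot\nabla u(x)\le\sigma(x,q)$ for all rational $q$, and so for all $q$. Thus $u\in K$.

Finally, by (3.4), (3.6) and (3.5),

$$\int u\,d\rho=\int u_0\,d\rho+\int\phi_0\cdot\nabla v\,dx=\int u_0\,d\rho+m(\phi_0)=\inf_{\psi\in S}J(\phi_0+\psi)=\inf J.\qquad\square$$

The two lemmas are linear and do not involve $H$ or $g$.

**Lemma 3.3.** *Assume (A) or (B). If $w\in(L^\infty)^N$ annihilates $S$, then $w=\nabla v$ for some $v\in V$.*

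*Proof.* By definition, $S$ is the annihilator of the subspace $\nabla V$ of $(L^{p'})^N$. So $w$ lies in the closure of this subspace: $\nabla v_n\to w$ in $L^{p'}$ for some $v_n\in V$. By (L2), $v_n-\bar v_n$ converges in $W^{1,p'}$ to a function $v$ with $\nabla v=w$. By (L1), $v$ is Lipschitz.

Each $v_n-\bar v_n$ is constant on $\Gamma_D$. By (L3), these constants converge to $v$ uniformly on $\Gamma_D$ in case (A), and in $L^1(\Gamma_D)$ in case (B). Hence $v$ is constant on $\Gamma_D$; in case (B) this holds almost everywhere, and then everywhere by continuity. Subtract that constant. $\square$

**Lemma 3.4.** *A flux exists if (A) holds, or if (B) holds and $\rho$ has a bounded density.*

*Proof.* Let $\xi\in V$, so that $\xi-\bar\xi=-\bar\xi$ on $\Gamma_D$. Then (L2) and (L3) give $\sup|\xi|\le C\|\nabla\xi\|_{L^{p'}}$ in the first case and $\|\xi\|_{L^1}\le C\|\nabla\xi\|_{L^1}$ in the second. In both cases $\nabla\xi\mapsto\int\xi\,d\rho$ is a well-defined bounded functional on $\nabla V\subset(L^{p'})^N$. A Hahn–Banach extension of it is a field in $(L^p)^N$ satisfying (3.4). $\square$

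**Remark 3.5.** The theorem also holds for $p=1$, without (B), if (3.3) is taken as the definition of the trace for fields satisfying (3.4). Indeed, (3.5) remains valid for $L^1$ fluxes, and these include the fluxes of case (A).

## 4. EXAMPLES

Let $N\ge2$, let $\Omega$ be the unit ball, and take $H(x,z)=|z|-1$ and $g=0$. Then $J(\phi)=\int|\phi|\,dx$, and for $\rho\ge0$ a maximizer is $\operatorname{dist}(\cdot,D)$. For $a\in\overline\Omega$, consider the Lipschitz functions

$$\eta_n(x)=\min\Big\{1,\ \frac1n\log^+\frac1{n|x-a|}\Big\}.$$

They equal $1$ at $a$, vanish outside $B(a,1/n)$, and satisfy $\int|\nabla\eta_n|^N dx\le Cn^{1-N}$. So $\nabla\eta_n\to0$ in $L^{p'}$ whenever $p\ge N/(N-1)$.

**4.1. A flux need not exist.** Let $p\ge N/(N-1)$, $D=\partial\Omega$ and $\rho=\delta_a$ with $a\in\Omega$. A flux would satisfy $1=\int\phi\cdot\nabla\eta_n\,dx$ for large $n$, while the right side tends to $0$. So the infimum is $+\infty$, whereas the maximum is $1-|a|$.

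**4.2. Condition (B) cannot be dropped.** Let $p\ge N/(N-1)$, $\rho=dx$ and $D=\Gamma_0\cup\{a\}$, where $\Gamma_0$ is a closed spherical cap and $a\in\partial\Omega\setminus\Gamma_0$. Fluxes exist, since by Lemma 3.4 they exist for $\Gamma_0$.

Let $\xi$ be Lipschitz and vanish on $\Gamma_0$. Testing (3.4) with $\xi-\xi(a)\eta_n$ and letting $n\to\infty$ shows that every flux for $D$ is also a flux for $\Gamma_0$. Hence

$$\inf J\ge\int\operatorname{dist}(x,\Gamma_0)\,dx>\int\operatorname{dist}(x,D)\,dx=\max_{u\in K}\int u\,dx.$$

**4.3. The infimum need not be attained.** Attainment is left open in [6, Remark 3.12]. Let $p<N/(N-1)$, $D=\partial\Omega$ and $\rho=\delta_a$ with $0<|a|<1$. Both $u_1=1-|x|$ and $u_2=(1-|a|-|x-a|)^+$ are maximizers.

By Theorem 3.2 and (3.5), an optimal flux would satisfy $|\phi|=\phi\cdot\nabla u_1=\phi\cdot\nabla u_2$ a.e. This forces $\nabla u_1=\nabla u_2$ a.e. on $\{\phi\ne0\}$. These gradients agree only on the line through $0$ and $a$, so $\phi=0$ a.e., which is not a flux.
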